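# The Exact Minimax Constant and High-Probability Regret for Heavy-Tailed Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $T$ rounds of prediction with $K$ experts whose losses have conditional $(1+\epsilon)$-moments at most $\theta$, where $\epsilon\in(0,1]$. Shibukawa and Ito (2026) showed that the minimax pseudo-regret has order $(\theta T)^{\frac1{1+\epsilon}}(\log K)^{\frac{\epsilon}{1+\epsilon}}$, and that this order is attainable without knowing $\epsilon$ or $\theta$. We strengthen their theorem in three ways. First, we determine the exact leading constant $c_\epsilon$ as $K\to\infty$ and $T/\log K\to\infty$. Second, we give one algorithm that attains $c_\epsilon$ for all $\epsilon$, $\theta$ and $T$ simultaneously. Third, the guarantee holds with probability $1-\delta$ and has optimal dependence on $\delta$. We also show that no algorithm ignorant of both $\theta$ and $\delta$ has such a guarantee.

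## 1 Introduction

In the experts problem, a learner selects a distribution $p_t$ on $K$ experts in each round $t$. It then sees a loss vector $\ell_t\in\mathbb R^K$ and pays $\langle p_t,\ell_t\rangle$. Its pseudo-regret is
$$
\mathcal R_T=\max_{i\in[K]}\mathbb E\Big[\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(i)\big)\Big].
$$
We allow unbounded losses and require only that each coordinate has conditional $(1+\epsilon)$-moment at most $\theta$. Throughout, we write
$$
q=1+\epsilon,\qquad \gamma=\frac{\epsilon}{1+\epsilon},\qquad \sigma=(\theta T)^{1/q}.
$$

Our starting point is the theorem of Shibukawa and Ito (2026), which extends the case $\epsilon=1$ treated by Moulin et al. (2025). It states that the minimax pseudo-regret is $\Theta(\sigma(\log K)^\gamma)$, and that their Adaptive Heavy-Tailed FTRL achieves this rate without knowing the parameters.

That theorem leaves a wide gap in the leading term. For $\epsilon=1$, its proofs give constants of about $0.044$ from below and $15.2$ from above. It therefore cannot tell whether ignorance of the tails costs a constant factor. It also controls only an expectation, whereas a main concern with heavy tails is that a few outliers may mislead the learner for a long time. This leads to three questions.

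- **(Q1)** What is the exact leading constant of the minimax regret?
- **(Q2)** Is that constant attainable when $\epsilon$, $\theta$ and $T$ are all unknown?
- **(Q3)** Can such an adaptive guarantee hold with high probability?

### 1.1 Contributions

The answer to (Q1) is
$$
c_\epsilon=q\,\epsilon^{-\gamma}A_\epsilon^{1/q},\qquad
A_\epsilon=\min_{0<\lambda<1}\ \sup_{z\ne0}\ \frac{e^z-1-z}{\big|(1-\lambda)z+\lambda(e^z-1)\big|^{q}}. \tag{1}
$$
For example, $c_1=\sqrt2$, and numerically $c_{1/2}\approx1.385$.

Our main result, Theorem 7, answers (Q2) and (Q3). We construct an algorithm whose only inputs are $K$ and a confidence level $\delta\in(0,1]$. Against each expert, its regret measured in conditional mean losses is at most
$$
\sigma\Big[c_\epsilon(\log K)^\gamma+C\big(1+\log\log(eK)+\log(1/\delta)\big)^\gamma\Big],
$$
both in expectation and with probability at least $1-\delta$. Here $C$ is a universal constant. Against a mixture of experts, the leading $\log K$ improves to the KL divergence of that mixture from the uniform distribution.

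**Table 1.** The second column is the coefficient of $\sigma(\log K)^\gamma$ in the pseudo-regret for large $K$. The earlier constants are read off from the proofs of Shibukawa and Ito. Lower bounds require the stated conditions on $T$.

| Result | Leading constant | With probability $1-\delta$ | Adaptive to $\epsilon,\theta,T$ |
|---|---|---|---|
| Shibukawa–Ito, upper | $(8+e)q^{1/q}$ | no bound logarithmic in $1/\delta$ (Proposition 4) | Yes |
| Theorem 5 | $c_\epsilon$ | — | No |
| Theorem 6 | $O(1)$ | $O(\sigma\log^\gamma(K/\delta))$ | Yes |
| **Theorem 7** | $c_\epsilon$ | $O(\sigma\log^\gamma(K/\delta))$ | Yes |
| Shibukawa–Ito, lower | $8^{-1-\gamma}$ | — | — |
| Theorems 2 and 3, lower | $c_\epsilon$ | $\Omega(\sigma\log^\gamma(K/\delta))$ | — |

## 2 Preliminaries

**Notation.** Let $K\ge2$. We write $\Delta_K$ for the simplex, $e_i$ for its vertices and $\pi$ for the uniform distribution, and set $\mathrm{KL}(u;\pi)=\sum_iu(i)\log(Ku(i))\le\log K$. Scalar functions act on vectors coordinatewise. We use
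$$
\operatorname{clip}_B(x)=\max\{-B,\min\{x,B\}\},\qquad \chi(x)=\min\{x^2,1\}.
$$
Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal unless we say otherwise. In particular, they do not depend on $\epsilon$.

### 2.1 Setting

The losses are adapted to a filtration $(\mathcal F_t)$, and $p_t$ is $\mathcal F_{t-1}$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $\mu_t=\mathbb E_t[\ell_t]$.

**Assumption 1.** For all $t\in[T]$ and $i\in[K]$, $\mathbb E_t|\ell_t(i)|^{1+\epsilon}\le\theta$.

For $u\in\Delta_K$, define the *conditional regret*
$$
\bar R_T(u)=\sum_{t=1}^T\langle p_t-u,\mu_t\rangle,\qquad \bar R_T=\max_i\bar R_T(e_i).
$$
Then $\mathcal R_T=\max_i\mathbb E\bar R_T(e_i)\le\mathbb E\bar R_T$. For i.i.d. losses, $\bar R_T$ is the sum of the gaps weighted by the learner's choices. Tail bounds are stated for conditional regret because a single realized loss can have size $(\theta/\delta)^{1/q}$ with probability $\delta$.

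Let $\mathcal V$ be the minimax pseudo-regret under Assumption 1. Let $\mathcal V^\delta$ be the infimum of all $r$ for which some algorithm guarantees $\mathbb P(\bar R_T(e_i)>r)\le\delta$ for every $i$ and every instance. In both definitions the algorithm may know all parameters.

### 2.2 The Constant

For $\lambda\in(0,1)$, put
$$
h(z)=e^z-1-z,\qquad F_\lambda(z)=z+\lambda h(z),\qquad A_\epsilon(\lambda)=\sup_{z\neq0}\frac{h(z)}{|F_\lambda(z)|^q}.
$$
Let $A^+_\epsilon(\lambda)$ and $A^-_\epsilon(\lambda)$ be the same supremum restricted to $z>0$ and to $z<0$. Let $\mathcal I=[\frac1{60},\frac{59}{60}]$.

**Lemma 1.**

1. There is $\lambda_\epsilon\in\mathcal I$ with $A_\epsilon^+(\lambda_\epsilon)=A_\epsilon^-(\lambda_\epsilon)=A_\epsilon$.
2. We have $e^{-1}\le A_\epsilon\le2^{1-\epsilon}$ and $A_1=1/2$.
3. For $\lambda\in\mathcal I$, we have $A_1(\lambda)\le16$ and $A_\epsilon(\lambda)\le(1+60|\lambda-\lambda_\epsilon|)^2A_\epsilon$.

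The proof is in Appendix A. We also use, for $a,d>0$, the identity
$$
\min_{\beta>0}\{\beta d+a\beta^{-\epsilon}\}=q\epsilon^{-\gamma}a^{1/q}d^\gamma,\qquad\text{attained at }\beta=(\epsilon a/d)^{1/q}. \tag{2}
$$
Lemma 1 and (2) give $e^{-1}\le c_\epsilon\le1+A_\epsilon\le3$ and $\epsilon A_\epsilon\le\epsilon(2-\epsilon)\le1$.

## 3 Related Work

Moulin et al. (2025) introduced the heavy-tailed experts problem for finite second moments. Shibukawa and Ito (2026) treated general $\epsilon$. Both papers use a separate scale for each expert and bound pseudo-regret up to constant factors. Both also give gap-dependent bounds, which we do not address. Zhang and Cutkosky (2022) obtain high-probability bounds in online convex optimization, using known moment parameters for the norm of the gradient noise.

**Exact constants and lower bounds.** For losses in $[-1,1]$, the minimax regret is asymptotically $\sqrt{2T\log K}$ (Cesa-Bianchi et al., 1997). Harvey et al. (2022) discuss how an unknown horizon affects this constant. We claim no novelty for the special case of bounded losses. Like Mourtada and Gaïffas (2019) and Shibukawa and Ito, we hide one good expert and compare with a symmetric environment. Proposition 4 is an online analogue of the impossibility of multiple-$\delta$ mean estimators, due to Devroye et al. (2016).

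**Influence functions.** Transforming observations before exponentiating them underlies both Prod (Cesa-Bianchi et al., 2007) and the mean estimator of Catoni (2012). Bhatt et al. (2022) and van Parys and Zwart (2026) study optimality for heavy-tailed mean estimation. At $\epsilon=1$, our optimal transform recovers the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009).

**Adaptive tuning.** Our clipping rule is a sequential version of the censored equation $\sum_t\chi(X_t/s)=k$ from tuning-free Huber estimation (Wang et al., 2021). Aggregation over a grid of tunings is standard (van Erven and Koolen, 2016). So are shifted geometric grids (Kao et al., 1996) and KL-dependent regret bounds (Koolen and van Erven, 2015).

## 4 Lower Bounds

The results of this section are proved in Appendix B. They use i.i.d. instances with a unique best expert $i^*$, for which $\bar R_T=\bar R_T(e_{i^*})\ge0$.

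**Theorem 2.** Fix $\epsilon\in(0,1]$ and $\eta\in(0,1)$. There is $n_0$ such that the following holds whenever $K\ge n_0$, $T\ge n_0\log K$ and $\theta>0$. For every algorithm, some i.i.d. instance satisfying Assumption 1 has
$$
\mathbb P\big(\bar R_T\ge(1-\eta)\,c_\epsilon\,\sigma(\log K)^\gamma\big)\ge1-\eta .
$$
In particular, $\mathcal R_T\ge(1-\eta)^2c_\epsilon\sigma(\log K)^\gamma$.

In this instance, every expert has rare gains and rare losses. The hidden expert has more of the former and fewer of the latter. The spike sizes come from near-maximizers in (1), one of each sign. With two spikes, both laws can use the full moment budget. In the instance of Shibukawa and Ito, the best expert has zero loss and uses none of it.

Their instance does suffice to determine the order of the dependence on $\delta$.

**Theorem 3.** Let $\delta\in(0,1/8]$ and $T\ge\log(K/\delta)$. For every algorithm, some i.i.d. instance satisfying Assumption 1 has
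$$
\mathbb P\big(\bar R_T\ge\tfrac16\sigma\log^\gamma(K/\delta)\big)>\delta .
$$

The next result explains why our algorithms take $\delta$ as an input.

**Proposition 4.** Fix $K=2$, $\epsilon\in(0,1]$ and $C_0>0$. There is $m=m(\epsilon,C_0)$ such that the following holds for all $T\ge m$. If an algorithm guarantees $\mathcal R_T\le C_0(\theta T)^{1/q}$ under Assumption 1 for every $\theta>0$, then on some i.i.d. instance with $\theta=2$,
$$
\mathbb P(\bar R_T\ge T/4)\ge T^{-m}.
$$

Thus Adaptive Heavy-Tailed FTRL suffers linear regret with a probability that is only polynomially small. More generally, no single algorithm achieves $O(\sigma\log^\gamma(K/\delta))$ for all $\theta$ and all $\delta$. Integrating such a tail bound would give the hypothesis of the proposition, and $\delta=T^{-m}/2$ would then give a contradiction for large $T$.

## 5 Algorithms

### 5.1 Influence Function

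The map $F_\lambda(z)=(1-\lambda)z+\lambda(e^z-1)$ is an increasing bijection of $\mathbb R$. Our influence function is its inverse $\psi_\lambda$. For $z=\psi_\lambda(x)$, the following hold.

- **(P1)** $z=x-\lambda h(z)$ and $e^z-1=x+(1-\lambda)h(z)$.
- **(P2)** $h(z)\le A_\epsilon(\lambda)|x|^{1+\epsilon}$ for every $\epsilon\in(0,1]$.
- **(P3)** If $\lambda\in\mathcal I$, then $|z|\le60|x|$ and $|e^z-1|\le60|x|$.

The first two restate definitions. The third holds because $z$ and $e^z-1$ have the same sign.

Given $\beta>0$ and vectors $y_1,y_2,\dots$, consider the update
$$
z_t=\psi_\lambda(-y_t/\beta),\qquad p_t(j)\propto\exp\Big(\sum_{r<t}z_r(j)\Big). \tag{3}
$$
For $u\in\Delta_K$, set
$$
X_t=\beta\langle u,z_t\rangle-\beta\langle p_t,e^{z_t}-1\rangle .
$$
The Gibbs variational inequality and telescoping give, for every $n$,
$$
\sum_{t\le n}\langle u,z_t\rangle-\mathrm{KL}(u;\pi)\le\log\big\langle\pi,e^{\sum_{t\le n}z_t}\big\rangle=\sum_{t\le n}\log\langle p_t,e^{z_t}\rangle .
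$$
Since $\log w\le w-1$, it follows that
$$
\sum_{t\le n}X_t\le\beta\,\mathrm{KL}(u;\pi). \tag{4}
$$
By (P1), $\langle p_t-u,y_t\rangle=X_t+\beta\langle\lambda u+(1-\lambda)p_t,h(z_t)\rangle$. Hence (P2) gives, for every $\epsilon\in(0,1]$,
$$
\langle p_t-u,y_t\rangle\le X_t+A_\epsilon(\lambda)\beta^{-\epsilon}\big\langle\lambda u+(1-\lambda)p_t,|y_t|^{1+\epsilon}\big\rangle. \tag{5}
$$

**Theorem 5.** Under Assumption 1, update (3) with $y_t=\ell_t$, $\lambda=\lambda_\epsilon$ and $\beta=(\epsilon A_\epsilon\theta T/\log K)^{1/q}$ satisfies $\mathcal R_T\le c_\epsilon\sigma(\log K)^\gamma$.

*Proof.* Sum (5) with $u=e_i$, apply (4), and take expectations. This gives $\mathcal R_T\le\beta\log K+A_\epsilon\theta T\beta^{-\epsilon}$. Now apply (2). ∎

### 5.2 Adaptive High-Probability Algorithm

Algorithm 1 runs (3) on clipped losses and restarts whenever the clipping level rises. The level is determined by the censored sums
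$$
V_t(s)=\max\Big\{\max_{j\in[K]}\sum_{r\le t}\chi(\ell_r(j)/s),\ \ \sum_{r\le t}\langle p_r,\chi(\ell_r/s)\rangle\Big\},\qquad s>0 .
$$
One round adds at most one to each sum, however large its losses are. A few outliers therefore cannot inflate the level.

> **Algorithm 1: Censored-Scale Hedge**
>
> **Require:** $\lambda\in\mathcal I$, $\kappa\in(0,1]$, $k\ge1$, $H\ge1$, and a grid $\mathcal L=\{2^{o+gm}:m\in\mathbb Z\}$ with integers $o$ and $g\ge1$.
>
> Set $B_0=0$ and $S=0\in\mathbb R^K$. For $t=1,2,\dots$:
>
> 1. Set $B_t=\inf\{B\in\mathcal L:V_{t-1}(HB)\le k\}$.
> 2. If $B_t>B_{t-1}$, reset $S\leftarrow0$.
> 3. Play $p_t\propto e^{S}$ and observe $\ell_t$.
> 4. If $B_t>0$, set $S\leftarrow S+\psi_\lambda\big(-\operatorname{clip}_{B_t}(\ell_t)/(\kappa B_t)\big)$.

The function $V_t(s)$ is nondecreasing in $t$, nonincreasing in $s$, and tends to zero as $s\to\infty$. So $B_t\in\mathcal L\cup\{0\}$ is well defined, nondecreasing and $\mathcal F_{t-1}$-measurable.

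For $\delta\in(0,1]$, let $\mathsf{Basic}(K,\delta)$ denote Algorithm 1 with $\lambda=1/2$, $\kappa=H=1$, $\mathcal L=\{2^m:m\in\mathbb Z\}$ and $k=5+\log(K/\delta)$.

**Theorem 6.** There is a universal constant $C$ such that, under Assumption 1, $\mathsf{Basic}(K,\delta)$ satisfies
$$
\mathbb P\big(\bar R_T>Cx^2\sigma k^\gamma\big)\le\tfrac12\delta x^{-5}\qquad\text{for all }x\ge1 .
$$
Consequently, $\bar R_T=O(\sigma\log^\gamma(K/\delta))$ with probability at least $1-\delta/2$, and $\big(\mathbb E(\bar R_T)_+^2\big)^{1/2}=O(\sigma k^\gamma)$.

The maximum over experts is inside the probability here. The proof is in Appendix C.2.

### 5.3 Adaptive Algorithm with the Exact Constant

Restarting at every power of two loses a constant factor. To avoid this, we space the levels so widely that all epochs before the last contribute only a lower-order term. We then run every shift of the sparse grid, so that one shift contains the right level. Only $O(\log^3K)$ copies are needed in total, and Theorem 6 combines them at small cost.

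> **Algorithm 2: Staggered Censored-Scale Hedge**
>
> **Require:** $K$ and $\delta\in(0,1]$.
>
> Set $M=\lceil1+\log K\rceil$, $H=2^{M+3}$, $g=3(M+3)$, $N=(58M+1)Mg+1$ and $k=5+\log(N/\delta)$.
>
> 1. Run a copy of Algorithm 1 with these $k,H,g$ for each $\lambda\in\mathcal I\cap\frac1{60M}\mathbb Z$, each $\kappa\in\{\frac1M,\frac2M,\dots,1\}$ and each $o\in\{0,\dots,g-1\}$.
> 2. Run $\mathsf{Basic}(K,1)$ as one more copy, called the fallback.
> 3. Let $p_t^1,\dots,p_t^N$ be the predictions of the copies. Run a master $\mathsf{Basic}(N,\delta)$ on the losses $\langle p_t^n,\ell_t\rangle$, $n\in[N]$, and let $w_t$ be its weights.
> 4. Play $p_t=\sum_nw_t(n)p_t^n$.

**Theorem 7 (main theorem).** There is a universal constant $C$ with the following property. Let $\Lambda=1+\log\log(eK)+\log(1/\delta)$. For every $\epsilon\in(0,1]$, $\theta>0$, $T\ge1$ and fixed $u\in\Delta_K$, put
$$
r(u)=(\theta T)^{\frac1{1+\epsilon}}\Big[c_\epsilon\,\mathrm{KL}(u;\pi)^{\frac{\epsilon}{1+\epsilon}}+C\Lambda^{\frac{\epsilon}{1+\epsilon}}\Big].
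$$
Under Assumption 1, Algorithm 2 satisfies
$$
\mathbb E\bar R_T(u)\le r(u)\qquad\text{and}\qquad\mathbb P\big(\bar R_T(u)>r(u)\big)\le\delta .
$$

The proof is in Appendix C.3. Taking $u=e_i$ and combining with Theorems 2 and 3 gives the following.

**Corollary 8.**

1. Fix $\epsilon$, and let $K\to\infty$ and $T/\log K\to\infty$. Then $\mathcal V=(c_\epsilon+o(1))\,\sigma(\log K)^\gamma$.
2. In the same limit, $\mathcal V^\delta=(c_\epsilon+o(1))\,\sigma(\log K)^\gamma$ whenever $\delta\le1/2$ and $\log(1/\delta)=o(\log K)$.
3. For all $K\ge2$, $\delta\le1/8$ and $T\ge\log(K/\delta)$, we have $\mathcal V^\delta=\Theta(\sigma\log^\gamma(K/\delta))$.

Algorithm 2 attains each of these without knowing $\epsilon$, $\theta$ or $T$. For part 1, it is run with $\delta=1$.

## 6 Conclusion

For (Q1), the leading constant of the minimax regret is the number $c_\epsilon$ in (1). For (Q2), adapting to $\epsilon$, $\theta$ and $T$ does not change this constant. For (Q3), the same bound holds with high probability and optimal dependence on $\delta$, provided the learner is given $\delta$.

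The constant in the remainder of Theorem 7 is large and has not been optimized. We have not determined the exact leading term when $T$ or $\log(1/\delta)$ is comparable to $\log K$.

## Appendix A. Proof of Lemma 1

Since $z$ and $e^z-1$ have the same sign,
$$
|F_\lambda(z)|=(1-\lambda)|z|+\lambda|e^z-1|. \tag{6}
$$
Also $h(z)\le\max\{|z|,|e^z-1|\}$ and $h(z)=\int_0^z(e^s-1)\,ds\le z(e^z-1)$. By (6) and AM–GM,
$$
h\le\frac{|F_\lambda|}{\min\{\lambda,1-\lambda\}},\qquad h\le\frac{F_\lambda^2}{4\lambda(1-\lambda)} .
$$
The second bound gives $A_1(\lambda)\le16$ on $\mathcal I$. The geometric mean of the two bounds, with weights $1-\epsilon$ and $\epsilon$, shows that $A_\epsilon(\lambda)$ is finite and that $A_\epsilon(1/2)\le2^{1-\epsilon}$. Taking $z=-1$ gives $A_\epsilon(\lambda)\ge e^{-1}$.

We have $|F_\lambda(z)|=|z|+\operatorname{sign}(z)\lambda h(z)$. So $A_\epsilon^+$ is nonincreasing in $\lambda$ and $A_\epsilon^-$ is nondecreasing. For $\lambda,\lambda'\in\mathcal I$, (6) gives $|F_{\lambda'}|\le(1+60|\lambda-\lambda'|)|F_\lambda|$. Hence
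$$
A^\pm_\epsilon(\lambda)\le(1+60|\lambda-\lambda'|)^2A^\pm_\epsilon(\lambda'), \tag{7}
$$
and both functions are continuous on $\mathcal I$.

Evaluating at $z=6$ and at $z=-60$, respectively, and using $A_\epsilon(1/2)\le2$, we get
$$
A_\epsilon^+(\tfrac1{60})\ge\tfrac{396}{169}>2\ge A_\epsilon^-(\tfrac1{60}),\qquad
A_\epsilon^-(\tfrac{59}{60})\ge\tfrac{59}4>2\ge A_\epsilon^+(\tfrac{59}{60}).
$$
The two functions therefore agree at some $\lambda_\epsilon\in\mathcal I$. By monotonicity, this point minimizes their maximum over $(0,1)$. This proves part 1, and (7) completes part 3.

It remains to show $A_1=1/2$. Letting $z\to0$ gives $A_1(\lambda)\ge1/2$ for every $\lambda$. Conversely,
$$
(F_{1/3}^2-2h)'(z)=\tfrac29(e^z+2)f(z),\qquad f(z)=2z+e^z-10+\frac{27}{e^z+2}.
$$
Here $f(0)=0$, and $f'\ge0$ because $(e^z+2)^3\ge27e^z$ by AM–GM. So $F_{1/3}^2-2h$ is minimized at $z=0$, where it vanishes. Thus $A_1(1/3)\le1/2$. ∎

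## Appendix B. Lower Bounds

Write $\bar p=\frac1T\sum_tp_t$. The learner's random seed is part of the sample space and has the same law in every environment.

### B.1 Proof of Theorem 2

**Choice of spikes.** Let $\xi=\eta/4$ and $\lambda=\lambda_\epsilon$. By Lemma 1, there are $z_+>0>z_-$ such that $x_s=F_\lambda(z_s)$ satisfies
$$
h(z_s)\ge(1-\xi)A_\epsilon|x_s|^q,\qquad s\in\{+,-\}.
$$
Set $n_s=1/(|e^{z_s}-1|\,|x_s|^q)$. Then $\sum_sn_s(e^{z_s}-1)|x_s|^q=0$, so we may define
$$
W=\sum_sn_s|x_s|^q=\sum_sn_se^{z_s}|x_s|^q .
$$
Define also
$$
G=\sum_sn_s(e^{z_s}-1)x_s,\qquad J=\sum_sn_s(z_se^{z_s}-e^{z_s}+1)>0 .
$$
Direct expansion gives
$$
(e^z-1)F_\lambda(z)-(ze^z-e^z+1)=(1-\lambda+\lambda e^z)\,h(z).
$$
Hence $G-J\ge(1-\xi)A_\epsilon W$. Comparing the minimum in (2) with the value at $\beta=1$, we obtain
$$
G\ge(1-\xi)(J+A_\epsilon W)\ge(1-\xi)\,c_\epsilon W^{1/q}J^\gamma. \tag{8}
$$
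All these numbers depend only on $\epsilon$ and $\eta$. So do the hidden constants in the rest of this proof.

**The instances.** Set
$$
\rho=\frac{(1-2\xi)\log K}{TJ},\qquad\beta=\Big(\frac{\theta}{\rho W}\Big)^{1/q}.
$$
Let $Q$ put mass $\rho n_s$ at $-\beta x_s$, and let $P$ put mass $\rho n_se^{z_s}$ there. Both laws put their remaining mass at zero. They are well defined for large $n_0$, since $\rho\le1/(n_0J)$. Each has $q$-th absolute moment $\rho\beta^qW=\theta$.

Under $\mathbb P_i$, all losses are independent, expert $i$ has law $P$, and the others have law $Q$. Under $\mathbb Q$, all losses are independent with law $Q$. The gap under $\mathbb P_i$ is $\Delta=\rho\beta G$. By (8),
$$
T\Delta=\sigma(T\rho)^\gamma GW^{-1/q}\ge(1-\xi)(1-2\xi)\,c_\epsilon\sigma(\log K)^\gamma. \tag{9}
$$

**Change of measure.** The function $\log(dP/dQ)$ equals $z_s$ at $-\beta x_s$. At zero it equals $-\rho\sum_sn_s(e^{z_s}-1)+O(\rho^2)$. Under $P$, it therefore has mean $\rho J+O(\rho^2)$ and second moment $O(\rho)$.

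Let $L_i=d\mathbb P_i/d\mathbb Q$. Under $\mathbb P_i$, $\log L_i$ has mean $(1-2\xi+O(\rho))\log K$ and variance $O(\log K)$. For large $n_0$, Chebyshev's inequality gives $\mathbb P_i(L_i>K^{1-\xi})\le\xi$. At most $1/\xi$ coordinates of $\bar p$ exceed $\xi$, so for large $n_0$,
$$
\frac1K\sum_i\mathbb P_i(\bar p(i)>\xi)\le\xi+K^{-\xi}\sum_i\mathbb Q(\bar p(i)>\xi)\le\xi+\frac{K^{-\xi}}\xi\le\eta .
$$
Thus, for some $i$, we have $\bar R_T=T\Delta(1-\bar p(i))\ge(1-\xi)T\Delta$ with $\mathbb P_i$-probability at least $1-\eta$. Since $(1-\xi)^2(1-2\xi)\ge1-\eta$, (9) finishes the proof. ∎

### B.2 Proof of Theorem 3

Let $\rho=\log(K/(8\delta))/(2T)\in(0,1/2]$. Draw $i^*$ uniformly and give it zero loss. Every other loss is independently $(\theta/\rho)^{1/q}$ with probability $\rho$, and zero otherwise. Assumption 1 holds, and the gap satisfies $T\Delta=\sigma(\rho T)^\gamma$.

Let $\mathcal S$ be the set of experts whose $T$ losses all vanish. Since $(1-\rho)^T\ge e^{-2\rho T}=8\delta/K$,
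$$
\mathbb P(|\mathcal S|\ge2)\ge1-e^{-8\delta(K-1)/K}\ge1-e^{-4\delta}\ge3\delta .
$$
Given the losses and the seed, $i^*$ is uniform on $\mathcal S$. At most one expert has $\bar p(i)>1/2$. Hence $\mathbb P(\bar p(i^*)\le1/2)\ge3\delta/2$, and the same bound holds for some fixed value of $i^*$.

On that event, $\bar R_T\ge\frac12\sigma(\rho T)^\gamma$. Finally, $K/\delta\ge16$ implies $\rho T\ge\frac18\log(K/\delta)$, and $\frac12\cdot8^{-\gamma}\ge\frac16$. ∎

### B.3 Proof of Proposition 4

Choose an integer $n\ge2$ with $C_0(2n)^{1/q}\le(n-1)/8$, and put $m=8n+1$. Let $\ell_t(1)=0$. Independently across rounds, let $\ell_t(2)=-T$ with probability $\rho$ (a spike), and let $\ell_t(2)=1$ otherwise.

First take $\rho=n/T$. Assumption 1 holds with $\theta=2nT^\epsilon$, and expert 2 is better by at least $n-1$. The assumed guarantee gives $\mathbb E\bar p(1)\le1/8$. Let $E$ be the event that $\bar p(2)\ge1/2$ and at most $4n$ spikes occur. Two applications of Markov's inequality give $\mathbb P(E)\ge1/2$.

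Now take $\rho=T^{-2}$. Assumption 1 holds with $\theta=2$, and expert 1 is better by $1-T^{-2}-T^{-1}\ge1/2$. On $E$, the likelihood ratio of this instance to the first is at least $(nT)^{-4n}$. So $E$ has probability at least $\frac12(nT)^{-4n}\ge T^{-m}$, and $\bar R_T\ge T/4$ on $E$. ∎

## Appendix C. Details of Algorithms

### C.1 Common Analysis

Consider Algorithm 1 with arbitrary admissible parameters, and fix $u\in\Delta_K$. All sums run over $t\le T$. The analysis uses the reference level
$$
B_*=\sigma k^{-1/q},\qquad\text{for which}\qquad\theta TB_*^{-q}=k\quad\text{and}\quad kB_*=\sigma k^\gamma .
$$
We first show that the clipping level rarely exceeds this scale.

**Lemma 9.** Suppose Assumption 1 holds. If $x\ge1$, $B\in\mathcal L$ and $HB\ge xB_*$, then $\mathbb P(B_T>B)\le(K+1)(e/x)^k$.

*Proof.* If $B_T>B$, then one of the $K+1$ sums defining $V_T(HB)$ exceeds $k$. Let $\zeta_t\in[0,1]$ be the terms of any one of these sums. Since $\chi(w)\le|w|^q$,
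$$
\sum_t\mathbb E_t\zeta_t\le\theta T(HB)^{-q}\le k/x .
$$
Convexity gives $\mathbb E_tx^{\zeta_t}\le\exp((x-1)\mathbb E_t\zeta_t)$, so $\mathbb E\,x^{\sum_t\zeta_t}\le e^k$. Markov's inequality and a union bound finish the proof. ∎

The next lemma is deterministic. It bounds the regret of all epochs up to level $b$, measured on losses clipped at a level $B$ that may be much higher. The coefficient of $B$ does not involve $H$, which is what allows the sparse grid in Algorithm 2.

**Lemma 10.** Let $0<b\le B$ and $y_t=\operatorname{clip}_B(\ell_t)$. Then
$$
\sum_{t:\,B_t\le b}\langle p_t-u,y_t\rangle\le2b\log K+\frac{64kH^2b}{\kappa}+4k(H^3b+B).
$$

*Proof.* Let $(v_t)$ be either $(p_t)$ or the constant sequence $u$. For $s>0$, the rounds with $B_t\le s$ form an initial segment. If this segment is nonempty, its last round $\tau$ satisfies $V_{\tau-1}(Hs)\le k$. Round $\tau$ itself adds at most $1\le k$. Using also $\chi(w)\le H^2\chi(w/H)$, we get
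$$
\sum_{t:\,B_t\le s}\big\langle v_t,\chi(\ell_t/(Hs))\big\rangle\le2k,\qquad
\sum_{t:\,B_t\le s}\big\langle v_t,\chi(\ell_t/s)\big\rangle\le2kH^2. \tag{10}
$$

Put $\tilde\ell_t=\operatorname{clip}_{B_t}(\ell_t)$, which is zero when $B_t=0$. On the epoch where $B_t=s>0$, the algorithm runs (3) on $\tilde\ell_t$ with $\beta=\kappa s$. There $\tilde\ell_t^2=s^2\chi(\ell_t/s)$. Apply (4), and (5) with exponent 2. With $A_1(\lambda)\le16$ and (10), this gives
$$
\sum_{t:\,B_t=s}\langle p_t-u,\tilde\ell_t\rangle\le s\log K+\frac{32kH^2s}\kappa .
$$
The levels $s\le b$ are distinct powers of two, so they sum to at most $2b$. This accounts for the first two terms of the claim.

To pass from $\tilde\ell_t$ to $y_t$, note that when $B_t\le b$,
$$
|y_t(j)-\tilde\ell_t(j)|=\int_0^B\mathbf 1\big[B_t\le s<|\ell_t(j)|\big]\,ds .
$$
Multiply the integrand by $v_t(j)$, and sum over $j$ and over the rounds with $B_t\le b$.

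- For $s\le Hb$, the indicator is at most $\mathbf 1[B_t\le s]\chi(\ell_t(j)/s)$. The second bound in (10) makes the sum at most $2kH^2$.
- For $s>Hb$, the indicator is at most $\chi(\ell_t(j)/(Hb))$. The first bound in (10), applied at $b$, makes the sum at most $2k$.

Integrating over $s$ gives
$$
\sum_{t:\,B_t\le b}\langle v_t,|y_t-\tilde\ell_t|\rangle\le2k(H^3b+B).
$$
Adding this bound for $v_t=p_t$ and for $v_t=u$ gives the last term. ∎

Finally, we pass from clipped losses to conditional means.

**Lemma 11.** Suppose Assumption 1 holds. Let $B\ge B_*$ be deterministic and $y_t=\operatorname{clip}_B(\ell_t)$.

1. Almost surely, $\sum_t|\langle p_t-u,\mu_t-\mathbb E_ty_t\rangle|\le2kB$.
2. Let $(Y_t)$ be adapted, with $|Y_t|\le60\langle p_t+u,|y_t|\rangle$. For each $v\ge0$, with probability at least $1-e^{-v}$,
$$
\sum_t\mathbb E_tY_t\le\sum_tY_t+120B(k+v).
$$

*Proof.* Part 1 follows from $|\ell_t-y_t|\le B^{-\epsilon}|\ell_t|^q$ and $\theta TB^{-q}\le k$.

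For part 2, let $\omega_t=Y_t/(120B)\in[-1,1]$. By Jensen's inequality,
$$
\omega_t^2\le\big\langle\tfrac{p_t+u}2,\chi(\ell_t/B)\big\rangle,\qquad\text{so}\qquad\sum_t\mathbb E_t\omega_t^2\le\theta TB^{-q}\le k .
$$
Since $e^{-\omega}\le1-\omega+\omega^2$ on $[-1,1]$, the process $\exp\sum_{r\le t}(\mathbb E_r\omega_r-\omega_r-\mathbb E_r\omega_r^2)$ is a supermartingale starting at one. Apply Markov's inequality at time $T$. ∎

### C.2 Proof of Theorem 6

Let $B$ be the power of two in $[e^2xB_*,2e^2xB_*)$, and let $y_t=\operatorname{clip}_B(\ell_t)$. By Lemma 9, $B_T\le B$ except with probability $(K+1)(ex)^{-k}$. On that event, Lemma 10 with $b=B$ and the inequality $\log K\le k$ give
$$
\sum_t\langle p_t-e_i,y_t\rangle\le74kB\qquad\text{for all }i .
$$
For each $i$, apply Lemma 11 with $u=e_i$, $Y_t=\langle p_t-e_i,y_t\rangle$ and $v=kx$. We obtain
$$
\bar R_T\le\big(74+2+120(1+x)\big)kB\le632e^2x^2\sigma k^\gamma .
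$$
Since $e^{-kx}\le(ex)^{-k}$, the total failure probability is at most
$$
(2K+1)(ex)^{-k}\le3e^{-5}\delta x^{-5}\le\tfrac12\delta x^{-5}.
$$
This proves the tail bound with $C=632e^2$. The variable $Z=(\bar R_T)_+/(C\sigma k^\gamma)$ then satisfies $\mathbb P(Z>w)\le w^{-5/2}$ for $w\ge1$. Hence $\mathbb EZ^2\le5$. ∎

### C.3 Proof of Theorem 7

Let $k$ be as in Algorithm 2, so that $5\le k=O(\Lambda)$. Let $D=\mathrm{KL}(u;\pi)\le M$.

**Step 1: the master.** Each $p_t^n$ is $\mathcal F_{t-1}$-measurable. By Jensen's inequality, the master's losses satisfy Assumption 1 with the same $\epsilon$ and $\theta$. Let $\bar R_T^{\rm ma}$ be the master's conditional regret against its best copy, and let $\bar R_T^n(u)$ be the conditional regret of copy $n$ against $u$. Then
$$
\bar R_T(u)\le\bar R_T^{\rm ma}+\bar R_T^n(u)\qquad\text{for all }n\text{ simultaneously}. \tag{11}
$$
By Theorem 6, $\bar R_T^{\rm ma}$ is at most $O(\sigma k^\gamma)$, both in expectation and with probability at least $1-\delta/2$.

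**Step 2: a well-tuned copy.** Let $B$ be the power of two in $[B_*,2B_*)$, and put
$$
\beta_0=\sigma\Big(\frac{\epsilon A_\epsilon}{D+k}\Big)^{1/q}.
$$
Since $\epsilon A_\epsilon\le1$, we have $0<\beta_0\le B_*\le B$. We can therefore fix a copy $n$, depending only on $\epsilon,\theta,T,u$, such that

- its grid contains $B$;
- $\beta:=\kappa B$ lies in $[\beta_0,\beta_0+B/M]$;
- $|\lambda-\lambda_\epsilon|\le1/(60M)$.

Lemma 1 gives $A_\epsilon(\lambda)\le(1+3/M)A_\epsilon$. By (2),
$$
\begin{aligned}
\beta D+A_\epsilon(\lambda)\theta T\beta^{-\epsilon}
&\le B+(1+3/M)\big[\beta_0(D+k)+A_\epsilon\theta T\beta_0^{-\epsilon}\big]\\
&=B+(1+3/M)\,c_\epsilon\sigma(D+k)^\gamma\\
&\le c_\epsilon\sigma D^\gamma+O(\sigma k^\gamma).
\end{aligned} \tag{12}
$$
The last step uses $(D+k)^\gamma\le D^\gamma+k^\gamma$, $D^\gamma\le M$ and $c_\epsilon\le3$.

From now on, $p_t$ and $B_t$ refer to this copy. Let $E=\{B_T\le B\}$. Lemma 9 with $x=H$ gives
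$$
\mathbb P(E^c)\le(K+1)(e/8)^k2^{-Mk}\le e^{-k-2M}, \tag{13}
$$
because $K+1\le e^M$, $e^2<8$ and $2^k\ge e^3$.

**Step 3: regret of this copy up to level $B$.** Let $y_t=\operatorname{clip}_B(\ell_t)$. On the rounds with $B_t=B$, the copy runs (3) on $y_t$ with parameter $\beta$, starting from $\pi$. With $X_t$ as in Section 5.1, define
$$
Y_t=\begin{cases}\langle p_t-u,y_t\rangle,&B_t<B,\\ X_t,&B_t=B,\\ 0,&B_t>B.\end{cases}
$$
By (P3), $|Y_t|\le60\langle p_t+u,|y_t|\rangle$.

Consecutive grid points have ratio $2^g=H^3$. So $B_t<B$ is equivalent to $B_t\le b:=B/H^3$. Since $\log K\le H$ and $1/\kappa\le M\le H$, Lemma 10 bounds the sum of $Y_t$ over these rounds by $74kB$. Together with (4), this gives, on every sample path,
$$
\sum_tY_t\le74kB+\beta D. \tag{14}
$$

Let $U=\sum_t\mathbf 1[B_t\le B]\langle p_t-u,\mu_t\rangle$, which equals $\bar R_T^n(u)$ on $E$. Because $B_t$ is $\mathcal F_{t-1}$-measurable, we may take conditional expectations in (5) on the rounds with $B_t=B$. With part 1 of Lemma 11, this gives
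$$
U\le2kB+\sum_t\mathbb E_tY_t+A_\epsilon(\lambda)\theta T\beta^{-\epsilon}.
$$
Now apply part 2 of Lemma 11, (14), (12) and $kB\le2\sigma k^\gamma$. For a universal constant $C'$ and all $v\ge0$,
$$
\mathbb P\big(U>c_\epsilon\sigma D^\gamma+C'\sigma k^\gamma+120Bv\big)\le e^{-v}. \tag{15}
$$

**Step 4: the tail bound.** Combine (11), (13) and (15) with $v=k$. We obtain
$$
\bar R_T(u)\le c_\epsilon\sigma D^\gamma+O(\sigma k^\gamma),
$$
except with probability at most $\delta/2+2e^{-k}\le\delta$.

**Step 5: the expectation bound.** Let $\bar R_T^{\rm fb}$ be the fallback's conditional regret against its best expert. It dominates the fallback's conditional regret against $u$. Apply (11) with the chosen copy on $E$, and with the fallback on $E^c$:
$$
\bar R_T(u)\le\bar R_T^{\rm ma}+U_++(\bar R_T^{\rm fb})_+\mathbf 1[E^c].
$$
The first term has expectation at most $O(\sigma k^\gamma)$ by Step 1. Integrating (15) gives $\mathbb EU_+\le c_\epsilon\sigma D^\gamma+O(\sigma k^\gamma)$. By Cauchy–Schwarz, Theorem 6 and (13), the last term has expectation
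$$
O\big(\sigma(5+\log K)^\gamma e^{-M}\big)=O(\sigma).
$$
Since $k=O(\Lambda)$, both claims of the theorem follow. ∎
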